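\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sweep}{\textsc{Sweep Graph}}
\newcommand{\base}{\textsc{Base-$(k+1)$ Graph}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vg}{{\bm{g}}}
\newcommand{\mA}{{\bm{A}}}
\newcommand{\mD}{{\bm{D}}}
\newcommand{\mH}{{\bm{H}}}
\newcommand{\mI}{{\bm{I}}}
\newcommand{\mJ}{{\bm{J}}}
\newcommand{\mP}{{\bm{P}}}
\newcommand{\mS}{{\bm{S}}}
\newcommand{\mW}{{\bm{W}}}
\newcommand{\mX}{{\bm{X}}}
\newcommand{\mZ}{{\bm{Z}}}
\newcommand{\E}{\mathbb{E}}

\title{Two Sweeps Suffice:\\ A Short Proof of Finite-time Convergence\\ for Any Number of Nodes and Any Maximum Degree}
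\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning needs network topologies that are sparse and yet average quickly.
Takezawa, Sato, Bao, Niwa, and Yamada showed that any $n$ nodes can reach the exact average
through at most $2\log_{k+1}(n)+2$ undirected graphs of maximum degree at most $k$.
Their argument combines three algorithms, and it coordinates groups of nodes that change phase at different times.
In this study, we give a short proof of this result that uses a single rule.
We write the nodes in base $k+1$ and mix along one digit at a time, with explicit weights.
It is well known that one such sweep computes the average when $n$ is a power of $k+1$.
We show, by one induction, that two sweeps compute it for every $n$.
The first graph can be skipped, so the length is $2\lceil\log_{k+1}(n)\rceil-1$, which slightly improves the known bound.
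We also derive the corresponding convergence rate of Decentralized SGD (DSGD).
All proofs are self-contained.
\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes train a common model without a server.
Each node alternates between taking a gradient step and mixing its parameter with those of its neighbors \cite{lian2017can}.
The topology affects the training time in two ways.
Its maximum degree governs the cost of one iteration,
and its speed of averaging governs the number of iterations \cite{koloskova2020unified}.

Time-varying topologies can do well on both counts.
If $n$ is a power of $2$, the $1$-peer hypercube graph \cite{shi2016finite} and the $1$-peer exponential graph \cite{ying2021exponential}
give every node the exact average after $\log_2(n)$ rounds of degree one.
\citet{takezawa2023beyond} removed the restriction on $n$ and allowed any degree.
Their main result (Theorem 1 and Corollary 1 there) is that for every $n$ and every $1\le k\le n-1$,
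exact averaging is achieved by a sequence of at most $2\log_{k+1}(n)+2$ undirected graphs
with maximum degree at most $k$ and doubly stochastic weights.
However, the sequence that establishes this, the \base{}, is intricate.
It is assembled from three algorithms.
The central one has five rules for adding edges and keeps a counter for each group of nodes,
and the length is then bounded in three lemmas.

This leads to our question:
\textit{Is there one rule, as plain as that of the hypercube, that attains the same bound for all $n$ and $k$ and can be verified in a few lines?}
We show that the hypercube rule itself nearly suffices.
We keep the first $n$ vertices of the $(k+1)$-ary hypercube, adjust the weights, and go through the coordinates \emph{twice}.
We call one pass the \sweep{}.
The product $\mS$ of its $\lceil\log_{k+1}(n)\rceil$ mixing matrices satisfies
\[
  \mS^2=\tfrac1n\mathbf{1}_n\mathbf{1}_n^\top .
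\]
There is no factorization of $n$, no schedule of phases, and no length to estimate.
This proves the result of \citet{takezawa2023beyond} in the same model and for the same range of $n$ and $k$,
with the \sweep{} taking the place of their sequence (see Table~\ref{table:comparison}).
The entire proof is Sec.~\ref{sec:proof_main}.

\begin{table}[t]
\centering
\caption{Sequences of graphs that compute the exact average of $n$ nodes.}
\label{table:comparison}
\small
\begin{tabular}{lcccc}
\toprule
\textbf{Topology} & \textbf{Length} & \textbf{Connection} & \textbf{Max.\ Degree} & \textbf{\#Nodes $n$}\\
\midrule
$1$-peer Exp.\ \cite{ying2021exponential} & $\log_2(n)$ & Directed & $1$ & A power of $2$\\
$1$-peer Hypercube \cite{shi2016finite} & $\log_2(n)$ & Undirected & $1$ & A power of $2$\\
Base-$(k+1)$ Graph \cite{takezawa2023beyond} & $\le 2\log_{k+1}(n)+2$ & Undirected & $\le k$ & Any\\
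\textbf{Two sweeps (ours)} & $2\lceil\log_{k+1}(n)\rceil-1$ & Undirected & $\le k$ & Any\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Averaging along Digits.}
Averaging over one coordinate of a hypercube at a time is the dimension exchange method of load balancing \cite{cybenko1989dynamic}.
\citet{xu1992analysis} studied this method with weights other than $\frac12$,
and \citet{katseff1988incomplete} studied the hypercube restricted to its first $n$ vertices as an interconnection network.
Mixed-radix versions compute the exact average with degree at most $k$
when no prime factor of $n$ exceeds $k+1$ \cite{nguyen2023graphs,takezawa2023beyond}.

\textbf{Exact Averaging for Any Number of Nodes.}
The two closest works are \citet{takezawa2023beyond} and \citet{jiang2024sparse}, and we borrow from both.
From the former we take the plan of averaging inside groups whose size is a power of $k+1$, exchanging between groups, and averaging again.
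Our edge weight is also their exchange weight.
They explain exact convergence through steps and examples, without explicit matrices (see the discussion in \cite{nguyen2023graphs}).
\citet{jiang2024sparse} proved factorizations $\frac1n\mathbf{1}_n\mathbf{1}_n^\top=\mJ_0\mA\mJ_0$,
where $\mJ_0$ averages inside clusters and $\mA$ is sparse or a product of sparse matrices.
Our block-by-block verification is of the same kind as theirs,
and when there are two groups, our exchange matrix is their Eq.~(15).
With degree one and clusters given by the binary expansion of $n$,
executing their three factors in succession takes up to $3\lfloor\log_2(n)\rfloor$ rounds,
so the bound above requires a further argument that overlaps the phases.
Our contribution is the observation that averaging and exchange can be the same rule,
and that the resulting product is a square root of the averaging matrix.
This statement is its own induction hypothesis, and it makes the overlap automatic.
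In a different model, where each node keeps an auxiliary variable and the mixing is not doubly stochastic,
$\lceil\log_2(n)\rceil$ rounds are enough \cite{ding2023dsgd}.

\section{Preliminary and Notation}
\textbf{Notation.}
We write $[n]\coloneqq\{1,\dots,n\}$, and $\mathrm{mod}(r,m)$ for the remainder of $r$ modulo $m$.
The all-ones vector is $\mathbf{1}_n$, the identity matrix is $\mI_n$,
and the averaging matrix is $\mJ_n\coloneqq\frac1n\mathbf{1}_n\mathbf{1}_n^\top$.
The symbols $\otimes$ and $\|\cdot\|_F$ stand for the Kronecker product and the Frobenius norm.

\textbf{Topology.}
Our graphs are undirected and have positive edge weights.
The mixing matrix $\mW$ of a graph has $W_{ij}=W_{ji}$ equal to the weight of the edge $(i,j)$, or zero if there is no such edge.
The diagonal entries (self-loops) are chosen so that each row sums to one, and they do not count toward the degree.
We require them to be nonnegative, so that $\mW$ is doubly stochastic.
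If the columns of $\mX\in\mathbb{R}^{d\times n}$ are the parameters of the nodes, one round of communication replaces $\mX$ with $\mX\mW$.

\begin{definition}[\cite{takezawa2023beyond}]
A sequence of $T$ graphs on the same $n$ nodes is $T$-finite time convergent
if its mixing matrices satisfy $\mW^{(1)}\mW^{(2)}\cdots\mW^{(T)}=\mJ_n$.
We call $T$ its length.
\end{definition}

\section{Construction of Finite-time Convergent Sequence by Two Sweeps}
In this section, we first define the \sweep{} and then show what happens when it is run twice.

\subsection{Sweep Graph}
Fix $k\ge1$, and let $V$ be an ordered set of $n$ nodes with $1\le n\le(k+1)^m$.
The \sweep{} $\mathcal{S}_k(V,m)$ is the sequence of $m$ graphs given by Alg.~\ref{alg:sweep}.
For $m\ge1$, it has three steps.
\begin{description}
\item[Step 1.] We cut $V$ into groups of size $q=(k+1)^{m-1}$. Only the last group may be smaller.
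\item[Step 2.] In one round, nodes that have the same position in their groups mix with weight $q/n$.
\item[Step 3.] In the other $m-1$ rounds, we sweep all groups in parallel.
\end{description}

\begin{algorithm}[t]
\caption{\sweep{} $\mathcal{S}_k(V,m)$}
\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{If} $m=0$ \textbf{then} \Return the empty sequence.
\State $n\leftarrow|V|$, $q\leftarrow(k+1)^{m-1}$, and $a\leftarrow\lceil n/q\rceil$.
\State Cut $V$ into consecutive groups $V_1,\dots,V_a$ with $|V_l|=q$ for all $l<a$.
\State Let $G^{(1)}$ join any two nodes that have the same position in their groups, with weight $q/n$.
\State For $t\in[m-1]$, let $G^{(t+1)}$ be the union over $l\in[a]$ of the $t$-th graph of $\mathcal{S}_k(V_l,m-1)$.
\State \Return $(G^{(1)},\dots,G^{(m)})$.
\end{algorithmic}
\end{algorithm}

Unrolling the recursion gives a closed form.
Number the nodes $0,\dots,n-1$ and write each with $m$ digits in base $k+1$, most significant digit first.
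Then $G^{(t)}$ joins $i$ and $j$ exactly when they differ in the $t$-th digit alone, and the weight is
\[
  \frac{(k+1)^{m-t}}{\#\{\text{nodes whose first $t-1$ digits agree with those of $i$}\}}.
\]

\subsection{Two Sweeps}
The key idea is as follows.
Suppose that we perform step 3, then step 2, then step 3 again.
The first step 3 brings each group of size $q$ to its own average, but it does only half of the job on a smaller last group.
Step 2 gives every group the global mean.
On the last group, it merely scales all parameters by a common factor and adds a common vector,
so the half-finished job is not disturbed.
The second step 3 then finishes all groups at the same time.

For example, let $(k,n,m)=(1,7,3)$.
The graph $G^{(1)}$ has edges $(0,4),(1,5),(2,6)$ with weight $\frac47$.
The graph $G^{(2)}$ has edges $(0,2),(1,3)$ with weight $\frac12$ and $(4,6)$ with weight $\frac23$.
The graph $G^{(3)}$ has edges $(0,1),(2,3),(4,5)$ with weight $\frac12$.
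Table~\ref{table:example} follows one input through the five rounds.

\begin{table}[h]
\centering
\caption{Parameters for $(k,n)=(1,7)$. The groups are $V_1=\{0,1,2,3\}$ and $V_2=\{4,5,6\}$.}
\label{table:example}
\begin{tabular}{lrrrr@{\qquad}rrr}
\toprule
\textbf{Node} & 0&1&2&3&4&5&6\\
\midrule
Input           & 0&0&0&0&42&0&0\\
After $G^{(2)}$ & 0&0&0&0&14&0&28\\
After $G^{(3)}$ & 0&0&0&0&7&7&28\\
After $G^{(1)}$ & 4&4&16&0&3&3&12\\
After $G^{(2)}$ & 10&2&10&2&9&3&6\\
After $G^{(3)}$ & 6&6&6&6&6&6&6\\
\bottomrule
\end{tabular}
\end{table}

The next theorem, proved in Sec.~\ref{sec:proof_main}, says that this always works.

\begin{theorem}
\label{theorem:main}
Let $n\ge2$, $k\in[n-1]$, and $m=\lceil\log_{k+1}(n)\rceil$,
and let $(G^{(1)},\dots,G^{(m)})$ be the \sweep{} on $n$ nodes.
Each $G^{(t)}$ has maximum degree at most $k$ and a symmetric doubly stochastic mixing matrix, and
\[
  \bigl(G^{(2)},\dots,G^{(m)},\;G^{(1)},G^{(2)},\dots,G^{(m)}\bigr)
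\]
is $(2m-1)$-finite time convergent.
\end{theorem}

Since $m<\log_{k+1}(n)+1$, we obtain the result of \citet{takezawa2023beyond} with one round to spare.

\begin{corollary}
For every $n\ge2$ and $k\in[n-1]$, there is a finite-time convergent sequence of undirected graphs on $n$ nodes
with maximum degree at most $k$ and length less than $2\log_{k+1}(n)+1$.
\end{corollary}

The improvement concerns the general bound, and for a particular $n$ either sequence may be the shorter one.
The \base{} has length $4$ for both $(k,n)=(2,7)$ and $(k,n)=(1,6)$, while ours has lengths $3$ and $5$, respectively.

\section{Decentralized SGD on Sweep Graph}
In this section, we check that the \sweep{} also yields the guarantee for DSGD in Theorem 2 of \citet{takezawa2023beyond}.
The goal is to minimize
\[
  f(\vx)\coloneqq\frac1n\sum_{i=1}^n f_i(\vx),\qquad
  f_i(\vx)\coloneqq\E_{\xi_i\sim\mathcal{D}_i}[F_i(\vx;\xi_i)]
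\]
over $\vx\in\mathbb{R}^d$, where only node $i$ can sample from $\mathcal{D}_i$.
We use the same four assumptions as they do.

\begin{assumption}\label{assumption:first}
$f$ is bounded below by some $f^\star\in\mathbb{R}$.
\end{assumption}
\begin{assumption}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
$\E_{\xi_i}\|\nabla F_i(\vx;\xi_i)-\nabla f_i(\vx)\|^2\le\sigma^2$ for all $i$ and $\vx$.
\end{assumption}
\begin{assumption}\label{assumption:last}
$\frac1n\sum_{i=1}^n\|\nabla f_i(\vx)-\nabla f(\vx)\|^2\le\zeta^2$ for all $\vx$.
\end{assumption}

As usual, the nodes start from a common point $\vx^{(0)}$, the samples are independent, and the stochastic gradients are unbiased.
DSGD \cite{lian2017can} cycles through the $m=\lceil\log_{k+1}(n)\rceil$ mixing matrices of the \sweep{} with step size $\eta$:
\begin{equation}
\label{eq:dsgd}
  \vx_i^{(r+1)}=\sum_{j=1}^n W_{ij}^{(1+\mathrm{mod}(r,m))}\Bigl(\vx_j^{(r)}-\eta\nabla F_j(\vx_j^{(r)};\xi_j^{(r)})\Bigr).
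\end{equation}

\begin{theorem}
\label{theorem:dsgd}
Let $n\ge2$, $k\in[n-1]$, and $\epsilon>0$.
Put $\bar\vx^{(r)}\coloneqq\frac1n\sum_i\vx_i^{(r)}$ and $F_0\coloneqq f(\vx^{(0)})-f^\star$.
Under Assumptions \ref{assumption:first}--\ref{assumption:last}, there is a step size for which Eq.~\eqref{eq:dsgd} achieves
$\frac1{R+1}\sum_{r=0}^R\E\|\nabla f(\bar\vx^{(r)})\|^2\le\epsilon$ with
\[
  R=\mathcal{O}\left(\frac{\sigma^2}{n\epsilon^2}
  +\frac{\zeta\log_{k+1}(n)+\sigma\sqrt{\log_{k+1}(n)}}{\epsilon^{3/2}}
  +\frac{\log_{k+1}(n)}{\epsilon}\right)\cdot LF_0 .
\]
\end{theorem}

\citet{takezawa2023beyond} pass from finite-time convergence to this rate by citing Theorem 2 of \citet{koloskova2020unified},
and the same citation applies here.
To keep the paper self-contained, we also write out the standard argument in Sec.~\ref{sec:proof_dsgd}.

\section{Conclusion}
We showed that two weighted sweeps through the base-$(k+1)$ digits compute the exact average of any number of nodes with maximum degree at most $k$.
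This reduces the theorem of \citet{takezawa2023beyond} to one rule and one induction.
It also lowers their bound on the length by one and keeps their convergence rate for DSGD.

\appendix

\section{Proof of Theorem \ref{theorem:main}}
\label{sec:proof_main}
We use the notation of Alg.~\ref{alg:sweep}, for any $m\ge0$ and $1\le n\le(k+1)^m$.

\begin{lemma}[Degrees and weights]
\label{lemma:valid}
Every graph of $\mathcal{S}_k(V,m)$ has maximum degree at most $k$ and a symmetric doubly stochastic mixing matrix.
\end{lemma}
\begin{proof}
In $G^{(1)}$, a node has at most $a-1\le k$ neighbors, so its self-loop has weight at least $1-(a-1)q/n=|V_a|/n>0$.
The later graphs are disjoint unions of graphs built by the same rule.
\end{proof}

Let $\mS$ be the product, from left to right, of the mixing matrices of $\mathcal{S}_k(V,m)$.
For $m\ge1$, we have
\[
  \mS=\mW\mD,\qquad \mD\coloneqq\operatorname{diag}(\mS_1,\dots,\mS_a),
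\]
where $\mW$ is the mixing matrix of $G^{(1)}$ and $\mS_l$ is the product for $\mathcal{S}_k(V_l,m-1)$.
All of these matrices are doubly stochastic by Lemma~\ref{lemma:valid}.

\begin{lemma}[Two sweeps]
\label{lemma:square}
We have $\mS^2=\mJ_n$, and for $m\ge1$ already $\mD\mW\mD=\mJ_n$.
If $n=(k+1)^m$, then $\mS=\mJ_n$.
\end{lemma}
\begin{proof}
We use induction on $m$.
If $m=0$, then $n=1$ and $\mS=\mI_1=\mJ_1$.
Let $m\ge1$.
By the induction hypothesis, $\mS_a^2=\mJ_{|V_a|}$, and $\mS_l=\mJ_q$ whenever $|V_l|=q$, in particular for all $l<a$.
If $n=(k+1)^m$, this gives $\mS=(\mJ_{k+1}\otimes\mI_q)(\mI_{k+1}\otimes\mJ_q)=\mJ_n$.

For general $n$, let $\mW_{lh}$ be the block of $\mW$ with rows in $V_l$ and columns in $V_h$.
The corresponding block of $\mD\mW\mD$ is $\mS_l\mW_{lh}\mS_h$.
\begin{itemize}
\item \emph{All entries outside the diagonal blocks are $1/n$.}
Let $l<h$, so that $\mS_l=\mJ_q$.
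Each node of $V_h$ has exactly one neighbor in $V_l$, so each column of $\mW_{lh}$ sums to $q/n$.
Hence all entries of $\mJ_q\mW_{lh}$ and of its transpose $\mW_{hl}\mJ_q$ are $1/n$.
Multiplication by the doubly stochastic matrix $\mS_h$ leaves these two matrices unchanged.
\item \emph{Within each diagonal block, all entries are equal.}
For $l<a$, the block is $\mJ_q\mW_{ll}\mJ_q$, a multiple of $\mJ_q$.
Each node of $V_a$ has exactly $a-1$ neighbors, none of them in $V_a$, so $\mW_{aa}$ is a multiple of the identity.
Hence $\mS_a\mW_{aa}\mS_a$ is a multiple of $\mS_a^2=\mJ_{|V_a|}$.
\end{itemize}
Each row of $\mD\mW\mD$ sums to one, so the entries of the diagonal blocks are $1/n$ as well.
Thus $\mD\mW\mD=\mJ_n$, and $\mS^2=\mW(\mD\mW\mD)=\mW\mJ_n=\mJ_n$.
\end{proof}

The product of the mixing matrices of the sequence in Theorem~\ref{theorem:main} is $\mD\mW\mD$,
so the two lemmas prove the theorem. \qed

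\section{Proof of Theorem \ref{theorem:dsgd}}
\label{sec:proof_dsgd}
We follow the usual analysis of DSGD (see, e.g., \cite{koloskova2020unified,ying2021exponential}),
which combines a bound on the consensus error with a descent inequality.
Let $\tau\coloneqq3m$ and $e_r\coloneqq\frac1n\sum_i\E\|\vx_i^{(r)}-\bar\vx^{(r)}\|^2$.
The iterates have finite second moments by induction on $r$, so all expectations below are finite.

\begin{lemma}[Consensus error]
\label{lemma:consensus}
If $\eta\le\frac1{4L\tau}$, then $\bar e\coloneqq\frac1{R+1}\sum_{r=0}^Re_r\le6\eta^2(\tau\sigma^2+\tau^2\zeta^2)$.
\end{lemma}
\begin{proof}
Let $\mA^{(r)}\coloneqq\mW^{(1+\mathrm{mod}(r,m))}$, and let
$\mP_{s,r}\coloneqq\mA^{(s)}\cdots\mA^{(r-1)}(\mI_n-\mJ_n)$ for $s<r$.
By double stochasticity, $\mP_{s,r}$ has spectral norm at most one and $\mathbf{1}_n^\top\mP_{s,r}=0$.
Any $\tau$ consecutive rounds contain two consecutive complete sweeps,
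so Lemma~\ref{lemma:square} gives $\mP_{s,r}=0$ when $r-s\ge\tau$.

Let $\mX^{(s)}$, $\mH^{(s)}$, and $\mZ^{(s)}$ be the matrices whose $i$-th columns are
\[
  \vx_i^{(s)},\qquad
  \nabla f_i(\vx_i^{(s)})-\nabla f(\bar\vx^{(s)}),\qquad
  \nabla F_i(\vx_i^{(s)};\xi_i^{(s)})-\nabla f_i(\vx_i^{(s)}),
\]
respectively.
The assumptions give $\E\|\mH^{(s)}\|_F^2\le2n(L^2e_s+\zeta^2)$ and $\E\|\mZ^{(s)}\|_F^2\le n\sigma^2$.
We unroll Eq.~\eqref{eq:dsgd}.
The terms $\vx^{(0)}\mathbf{1}_n^\top$ and $\nabla f(\bar\vx^{(s)})\mathbf{1}_n^\top$ drop out because $\mathbf{1}_n^\top\mP_{s,r}=0$, which leaves
\[
  \mX^{(r)}(\mI_n-\mJ_n)=-\eta\sum_{s=\max\{0,r-\tau\}}^{r-1}\bigl(\mH^{(s)}+\mZ^{(s)}\bigr)\mP_{s,r}.
\]
For fixed $r$, the terms $\mZ^{(s)}\mP_{s,r}$ are martingale differences, so they are orthogonal in expectation.
We separate them from the other terms and apply the Cauchy--Schwarz inequality to the latter:
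\[
  e_r\le2\eta^2\tau\sigma^2+4\eta^2\tau\sum_{s=\max\{0,r-\tau\}}^{r-1}(L^2e_s+\zeta^2).
\]
Each $s$ occurs for at most $\tau$ values of $r$.
Averaging over $r$ therefore gives
$\bar e\le2\eta^2\tau\sigma^2+4\eta^2\tau^2\zeta^2+4\eta^2\tau^2L^2\bar e$.
The last term is at most $\bar e/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:dsgd}]
Let $\eta\le\frac1{4L\tau}$ and $\vg^{(r)}\coloneqq\frac1n\sum_i\nabla f_i(\vx_i^{(r)})$.
Mixing preserves the mean, so $\bar\vx^{(r+1)}=\bar\vx^{(r)}-\eta(\vg^{(r)}+\frac1n\mZ^{(r)}\mathbf{1}_n)$.
Given the past, $\frac1n\mZ^{(r)}\mathbf{1}_n$ has mean zero and second moment at most $\sigma^2/n$.
By smoothness,
\begin{align*}
  \E f(\bar\vx^{(r+1)})
  &\le\E f(\bar\vx^{(r)})-\eta\,\E\langle\nabla f(\bar\vx^{(r)}),\vg^{(r)}\rangle
     +\frac{L\eta^2}{2}\Bigl(\E\|\vg^{(r)}\|^2+\frac{\sigma^2}{n}\Bigr)\\
  &\le\E f(\bar\vx^{(r)})-\frac\eta2\,\E\|\nabla f(\bar\vx^{(r)})\|^2+\frac{\eta L^2}{2}e_r+\frac{L\eta^2\sigma^2}{2n}.
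\end{align*}
The second line uses $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, $\eta L\le1$,
and $\E\|\nabla f(\bar\vx^{(r)})-\vg^{(r)}\|^2\le L^2e_r$.
Summing over $r$ and applying Lemma~\ref{lemma:consensus}, we get
\[
  \frac1{R+1}\sum_{r=0}^R\E\|\nabla f(\bar\vx^{(r)})\|^2
  \le\frac{2F_0}{\eta(R+1)}+\frac{L\eta\sigma^2}{n}+6L^2\eta^2(\tau\sigma^2+\tau^2\zeta^2).
\]
Choose $\eta$ by
\[
  \frac1\eta=L\left(4\tau+\frac{3\sigma^2}{n\epsilon}+\frac{5(\sigma\sqrt\tau+\zeta\tau)}{\sqrt\epsilon}\right).
\]
Then $\eta\le\frac1{4L\tau}$, and each of the last two terms is at most $\epsilon/3$.
The first term is at most $\epsilon/3$ for $R=\lfloor6F_0/(\eta\epsilon)\rfloor$.
Since $n\ge k+1$, we have $\tau\le6\log_{k+1}(n)$, so this $R$ satisfies the stated bound.
\end{proof}

\end{document}
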